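# When irrationality synchronizes fully dissatisfied players on well-connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aspiration-driven game dynamics of Aguilar-Janita, Khalil, Leyva and Sendiña-Nadal when updates are synchronous and the aspiration exceeds every payoff. Rational players then switch strategy at every round, whatever their neighbors do. We determine the effect of a small effective temperature $\theta$ on networks that mix well, a class that includes sparse random networks of large fixed mean degree. The outcome depends on the product of the two rescaled game parameters. If $\sigma\tau>1$, the degree-weighted cooperation fraction concentrates near $1/2$. If $\sigma\tau<1$, mistakes lock the players together, and the population alternates between almost full cooperation and almost full defection. With $N$ players, the phase of this oscillation lasts $\exp(BN/\theta)$ rounds, up to an error in $B$ that vanishes as mixing improves and $\theta\to0$. We compute $B$ from the game and the degree distribution, and show that hubs reduce it. The prisoner's dilemma considered by those authors has $\sigma\tau<1$ for every aspiration $m>3/2$. For that game and small $\theta$, an oscillation started from consensus is also exponentially long-lived on random regular networks of any degree $k>4m+2$.

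## I. Introduction

Models of social behavior usually add noise to a deterministic decision rule. What should we expect the noise to do? Does it only blur the patterns that the rule produces, or can it coordinate individuals who would otherwise ignore each other?

Aspiration dynamics is a natural setting for these questions. A player compares her payoff with a reference level and tends to abandon her strategy when the payoff falls short. Under weak selection, that is, for very noisy decisions, the favored strategy does not depend on the network [3,4]. Stronger selection has been treated with mean-field and pair approximations [2,5].

Aguilar-Janita *et al.* [1] explored all levels of rationality on networks, with asynchronous and synchronous updates. The simplest regime they identify is full dissatisfaction, in which no payoff meets the aspiration. Rational players who update synchronously then alternate between the initial microstate and its complement. For irrational players, Sec. IV of Ref. [1] argues that noise affects only the transient and that the population is in macroscopic coexistence, with half of its members cooperating. The time-averaged cooperation reported there is indeed close to $1/2$. A time average, however, cannot distinguish coexistence from a collective oscillation.

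In this work we ask which of the two occurs under synchronous updating. For low noise and networks that mix well, we prove that the answer changes across the curve $\sigma\tau=1$ of the rescaled parameter plane of Ref. [1]. On one side there is coexistence. On the other, the noise creates an oscillation of almost maximal amplitude. We also obtain the exponential rates that govern its steady-state fluctuations and its lifetime.

Noise is known to sustain cycles in finite evolutionary games, with an amplitude that decays with the population size [6], and to create periodicity in mean-field diffusions [7]. Period-two phases of noisy many-body systems were discussed in Ref. [8] and, as classical time crystals, in Ref. [9]. The closest rigorous result we know is due to Dai Pra, Louis and Roelly [10]. They found period-two orbits of Gibbs measures for reversible probabilistic cellular automata on the square lattice. On regular networks, the line $\sigma=\tau$ of the present model is an automaton of that reversible type, but this line contains no prisoner's dilemma. The metastability results for such automata [11], and for Ising dynamics on random graphs [12], also use reversibility.

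Our argument needs neither reversibility nor a closure approximation. It borrows the accounting of rare events by their costs from Freidlin and Wentzell [13], and the use of expansion from work on majority dynamics [14]. The new difficulty is that the degrees stay fixed as the noise vanishes. A few players with atypical neighborhoods then err exponentially more often than the rest and can dominate the instantaneous drift. We handle them by bounding how many they are, however often they act.

The paper is organized as follows. Section II defines the model and the networks. Section III treats the two extremes of rationality, and Sec. IV derives the main results, Theorems 1–3. Section V applies them to the prisoner's dilemma, and Sec. VI concludes.

## II. Model

Consider $N$ agents on an undirected network with degrees $k_\mu\ge1$. Multiple links and loops are allowed except in Sec. IV E. For a set $X$ of agents, let $\rho_\mu(X)$ be the fraction of the links of $\mu$ that lead to $X$. The *weight* of $X$ is
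$$w(X)=\sum_{\mu\in X}k_\mu\Big/\sum_\mu k_\mu .$$
Each agent cooperates (C) or defects (D). We write $p$ for the fraction of cooperators and $x$ for their weight.

When a fraction $\rho$ of her neighbors cooperate, an agent earns per link $g_C(\rho)=R\rho+S(1-\rho)$ or $g_D(\rho)=T\rho+P(1-\rho)$. With aspiration $m$, her satisfaction is [1]
$$s_C=\frac{g_C-m}{\max(|R-m|,|S-m|)},\qquad s_D=\frac{g_D-m}{\max(|T-m|,|P-m|)}.\tag{1}$$
In round $t$, which leads from time $t$ to time $t+1$, all agents switch independently, each with probability $1/(1+e^{s/\theta})$. For $\theta>0$ there is a unique steady state $\pi$. We set $\beta=1/\theta$.

### A. Rescaled parameters

Throughout the paper, $m>\max(R,S,T,P)$. The rescaled parameters of Ref. [1],
$$\sigma=\frac{S-m}{|R-m|},\qquad \tau=\frac{T-m}{|P-m|},$$
are then both negative.

We say that an agent *slips* when she keeps her strategy. Let $u$ be the fraction of her links that lead to the opposite strategy. Her dissatisfaction $-s$ equals
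$$f_C(u)=\frac{1-u+|\sigma|u}{\max(1,|\sigma|)}\quad\text{or}\quad f_D(u)=\frac{1-u+|\tau|u}{\max(1,|\tau|)}.\tag{2}$$
Both functions are 1-Lipschitz and take values in $[f_0,1]$ for some $f_0>0$. The slip probability of a cooperator satisfies
$$\tfrac12e^{-\beta f_C(u)}\le q=\frac1{1+e^{\beta f_C(u)}}\le e^{-\beta f_C(u)},\tag{3}$$
and likewise for a defector.

### B. Theoretical description

Take as a reference the orbit in which everybody cooperates at even times and defects at odd times. Let $Y_t$ be the set of agents who disagree with it at time $t$, and let $v_t=w(Y_t)$. Thus $v_t$ equals $1-x$ at even times and $x$ at odd times. An agent enters or leaves $Y$ exactly when she slips. Coexistence corresponds to $v\simeq1/2$, and a full oscillation to $v$ staying near $0$ or near $1$.

The complement of $Y_t$ follows the same dynamics with the parity of time reversed. Our estimates hold for both parities, so they also apply to the complement.

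Between slips an agent plays C and D in turn, so the relevant cost of a slip is
$$f(u)=\min\{f_C(u),f_D(u)\}=1-\max\{\gamma u,\alpha(1-u)\},\tag{4}$$
where
$$\gamma=\max\{0,1-|\sigma|,1-|\tau|\},\qquad \alpha=\max\{0,1-|\sigma|^{-1},1-|\tau|^{-1}\}.$$
The difference $\gamma-\alpha$ has the sign of $1-\sigma\tau$. This is immediate when $|\sigma|$ and $|\tau|$ lie on the same side of 1. When, say, $|\tau|<1<|\sigma|$, it follows from $\gamma-\alpha=|\sigma|^{-1}-|\tau|$.

If $\rho_\mu(Y)=v$, entering $Y$ costs $f(v)$ and leaving it costs $f(1-v)$. We therefore define
$$\Delta(v)=f(v)-f(1-v)=-\Delta(1-v).$$
For $0\le v\le1/2$, Eq. (4) gives
$$\Delta(v)=\begin{cases}\ \ \min\{\gamma(1-2v),\,(\gamma-\alpha)(1-v)\},&\sigma\tau\le1,\\ -\min\{\alpha(1-2v),\,(\alpha-\gamma)(1-v)\},&\sigma\tau\ge1.\end{cases}\tag{5}$$
The function $\Delta$ is 2-Lipschitz and $|\Delta|\le1$. For $\sigma\tau<1$ it is decreasing on $[0,1]$.

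### C. Networks

Fix a continuous increasing bijection $\Lambda$ of $[0,1]$, and put $\Lambda(z)=1$ for $z>1$. We call a network *$(\Lambda,\lambda)$-mixing* if
$$\sum_\mu w(\{\mu\})\,|\rho_\mu(X)-w(X)|\le\lambda\quad\text{for every set }X,\tag{6}$$
$$\Big|\max_{|X|\le zN}w(X)-\Lambda(z)\Big|\le\lambda\quad\text{for }0\le z\le1.\tag{7}$$
Condition (6) says that most neighborhoods are fair samples of the population. Condition (7) says that $\Lambda$ approximates the Lorenz curve of the degrees, counted from the largest hub down.

For a set with $|X|=zN$, condition (7) gives
$$1-\Lambda(1-z)-\lambda\le w(X)\le\Lambda(z)+\lambda.\tag{8}$$
It also gives $\Lambda(1/N)\le\lambda$. Hence, as $\lambda\to0$, we have $N\to\infty$, and a set has weight $o(1)$ exactly when it has $o(N)$ members.

Sparse random networks satisfy these conditions. Pair $n=\langle k\rangle N$ half-links uniformly at random, with any prescribed degrees. The number of half-links leading from $X'$ to $X$ has mean within 1 of $n\,w(X)w(X')$, and it changes by at most 4 when two pairs exchange partners. Any such function of a uniform pairing deviates from its mean by $y$ or more with probability at most $2e^{-y^2/(16n)}$ [15, Theorem 2.19]. Take $y=\lambda n/4$ and sum over the $4^N$ pairs of sets. This shows that (6) fails with exponentially small probability whenever $\langle k\rangle\ge400/\lambda^2$.

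The conclusion transfers to simple graphs with bounded $\langle k^2\rangle$, for which the pairing is simple with probability bounded away from zero [16]. Condition (7) concerns only the degrees. It holds with $\Lambda(z)=z$ for large random regular and Erdős–Rényi networks of large mean degree, isolated nodes being removed. It holds with
$$\Lambda(z)=z^{(\xi-2)/(\xi-1)}$$
for large scale-free networks with degree exponent $\xi>2$ and large minimum degree.

## III. Rational and strongly irrational agents

For $\theta=0$ nobody slips. The set $Y_t$ is constant and $p$ alternates between $p_0$ and $1-p_0$, as noted in Ref. [1]. The network plays no role, and the initial state sets the amplitude.

For $\theta\ge3/4$ the initial state is quickly forgotten on every network. Changing an agent's own strategy changes her probability of cooperating in the next round by at most $1-2/(1+e^\beta)=\tanh(\beta/2)$. That probability is also $(\beta/4)$-Lipschitz in $\rho$. Couple two copies of the system optimally at each node. The largest probability of disagreement at a node then contracts in each round by the factor
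$$\tanh(\beta/2)+\beta/4<3\beta/4\le1.$$
The copies merge in $O(\ln N)$ rounds, so no phase is remembered for longer.

## IV. Weakly irrational agents

In Secs. IV A–D we consider any sequence of $(\Lambda,\lambda)$-mixing networks and temperatures with $\lambda\to0$ and $\theta\to0$, at unrelated speeds. Inequalities are meant far enough along the sequence. Constants do not depend on the sequence, and $o(1)$ is uniform over microstates. An inequality valid along every such sequence holds for all $\lambda\le\lambda_0$ and $\theta\le\theta_0$, with suitable $\lambda_0,\theta_0>0$. In particular, it holds at fixed mean degree and temperature as $N\to\infty$.

Except where $\sigma\tau<1$ is assumed, we use only Eq. (3) and the fact that $f_C,f_D:[0,1]\to[f_0,1]$ are 1-Lipschitz. We realize the dynamics with independent uniform variables $U_{\mu,t}$: agent $\mu$ slips in round $t$ exactly when $U_{\mu,t}$ is at most her slip probability.

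### A. Atypical agents

Fix $0<\eta<f_0/10$, and start at a time $r$ with $v_r=v$. Let $F_t$ be the set of agents who slip at least once in rounds $r,\dots,t-1$. Define the *atypical* agents by
$$Q_t=\{\mu:\ |\rho_\mu(Y_r)-v|>\eta\ \text{ or }\ \rho_\mu(F_t)>3\eta\}.$$
Both sets grow with $t$. Markov's inequality and (6) give
$$w(F_t)\le2\eta\ \Longrightarrow\ w(Q_t)\le2\lambda/\eta=o(1).\tag{9}$$

For $r\le s\le t$, the sets $Y_s$ and $Y_r$ differ only within $F_t$. Every $\mu\notin Q_t$ therefore has $|\rho_\mu(Y_s)-v|\le4\eta$. By Eq. (3), if such an agent is outside $Y_s$, then
$$\begin{aligned}&\text{she slips in round }s\text{ only if }U_{\mu,s}\le e^{-\beta[f(v)-4\eta]};\\&\text{she does slip if }s\text{ is favorable and }U_{\mu,s}\le\tfrac12e^{-\beta[f(v)+4\eta]}.\end{aligned}\tag{10}$$
The *favorable* rounds are those of one parity, chosen so that the agents outside $Y$ play a strategy attaining the minimum in $f(v)$. For an agent inside $Y_s$, the same holds with $f(1-v)$ and the corresponding parity. These implications hold in every realization, so no conditioning on $Q_t$ is involved.

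### B. The cost of moving against the drift

Let $J=[h_1,h_2]$, with $0<h_1<h_2<1$, be an interval on which $\Delta>0$. Require also that $\eta<h_1/2$ and $10\eta<\min_J\Delta$.

We use two kinds of *stage*, each running from a time $r$ to a time $r'$.

- A *short* stage starts from any state and has $r'=r+1$.
- A *long* stage starts with $v\in J$ and ends at the first time $r'$ with $w(F_{r'})\ge\eta$.

In both cases $Q=Q_{r'-1}$ has weight $o(1)$. Let $A$ be the set of agents outside $Q$ who enter $Y$ at least once during the stage. We assign to the stage the nonnegative *charge*
$$W=|A|\,[f(v)-9\eta]\ \ \text{(short)},\qquad W=|A|\,[\Delta(v)-9\eta]\ \ \text{(long)}.$$

*Duration.* For a long stage, put $L=2\lceil e^{\beta[f(1-v)+5\eta]}\rceil$. Call $\mu\in Y_r$ marked if $U_{\mu,s}\le\frac12e^{-\beta[f(1-v)+4\eta]}$ in one of the $L/2$ favorable rounds of $[r,r+L)$. Agents are unmarked independently, each with probability at most $\exp(-e^{\beta\eta}/2)$.

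By (10), a marked agent belongs to $F_{r+L}\cup Q_{r+L}$. If $r'>r+L$, the unmarked agents therefore have weight at least $h_1-\eta-o(1)$. By (8), there are at least $c_0N$ of them, for a constant $c_0>0$. Consequently
$$\Pr(r'>r+L)\le2^N\exp(-c_0Ne^{\beta\eta}/2)\le e^{-\beta N}.\tag{11}$$

*Charge.* If $r'\le r+L$, each member of $A$ has $U_{\mu,s}\le e^{-\beta[f(v)-4\eta]}$ for some $s\in[r,r+L)$. These events are independent across agents, and each has probability at most $4e^{-\beta[\Delta(v)-9\eta]}$. This case contributes at most $5^N$ to the mean of $e^{\beta W}$. Since $W\le N$, the other case contributes at most 1, by (11). For a short stage, the same count over one round gives the bound $2^N$. Thus every stage satisfies
$$\mathbb E\,e^{\beta W}\le6^N.\tag{12}$$

*Displacement.* In a long stage, the agents of $F_{r'}\setminus(A\cup Q)$ slip but never enter $Y$, so they leave it. Moreover, $Y_{r'}\setminus Y_r\subset A\cup Q$. Hence
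$$v_{r'}\le v-\eta+2w(A)+o(1).$$
Distinguishing whether $w(A)\le\eta/8$ and using (8), we find that
$$v_{r'}\le v-\eta/2\qquad\text{or}\qquad W\ge c_1N,\tag{13}$$
where $c_1=\eta\,\Lambda^{-1}(\eta/16)>0$.

*Crossing $J$.* Suppose that $v_0<h_1$. For each deterministic time $r$ with $v_r<h_1$, run a short stage from $r$. Follow it with long stages as long as the endpoint lies in $J$, up to $M$ stages in total.

At most $2/\eta$ consecutive stages can each lower $v$ by $\eta/2$. By (13), we can therefore choose the constant $M$ so that completing $M$ stages forces a total charge $W_{\rm tot}\ge N$. The strong Markov property and (12) give, for every $y$,
$$\Pr(v_r<h_1,\ W_{\rm tot}\ge yN)\le6^{MN}e^{-\beta yN}=e^{-\beta N[y-o(1)]}.\tag{14}$$

Let $t^*$ be the first time with $v_{t^*}\ge h_2$, and suppose that $r$ is the last earlier time with $v_r<h_1$. If only $n<M$ stages are run, the last one ends outside $J$, hence no earlier than $t^*$. Number the stages $0,\dots,n-1$. From time $r$ to the end of stage $j-1$, we have
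$$Y\subset Y_r\cup A_0\cup\dots\cup A_{j-1}\quad\text{up to weight }o(1).\tag{15}$$
In particular, the sets $A_j$ together have weight at least $h_2-h_1-o(1)$. By (8), $W_{\rm tot}/N\ge\Phi-9\eta-o(1)$, with
$$\Phi=\Lambda^{-1}(h_2-h_1)\,\min\{f_0,\min_J\Delta\}>0.\tag{16}$$

For $\sigma\tau<1$ this bound can be sharpened. Define
$$I(h)=\int_0^{\Lambda^{-1}(h)}\Delta(\Lambda(z))\,dz,\qquad 0\le h\le\tfrac12,\tag{17}$$
and $\zeta(h)=1-\Lambda^{-1}(1-h)$, which tends to 0 with $h$. Put
$$z_j=(|Y_r|+|A_0|+\dots+|A_{j-1}|)/N.$$
By (8) and (15), we have $z_0\le\zeta(h_1)+o(1)$ and $z_n\ge\Lambda^{-1}(h_2)-o(1)$. Moreover, stage $j$ starts at a weight no larger than $\Lambda(z_j)+o(1)$.

Since $\Delta$ is decreasing and $f\ge\Delta$, the charge per agent in stage $j$ is at least $[\Delta(\Lambda(z))-9\eta]_+-o(1)$ for every $z\ge z_j$. Here $[\cdot]_+$ denotes the positive part. Summing over the stages,
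$$\frac{W_{\rm tot}}N\ge\int_{z_0}^{z_n}[\Delta(\Lambda(z))-9\eta]_+\,dz-o(1)\ge I(h_2)-\zeta(h_1)-9\eta-o(1).$$
In this case we may therefore take
$$\Phi=I(h_2)-\zeta(h_1).\tag{18}$$

Both values of $\Phi$ are at most 1, so the bounds on the charge also hold when all $M$ stages are run. We sum (14) over $r<t$ and use that $\eta$ is arbitrarily small. The result, valid for every $t$ and every initial state with $v_0<h_1$, is
$$\Pr\Big(\max_{s\le t}v_s\ge h_2\Big)\le t\,e^{-\beta N[\Phi-o(1)]}.\tag{19}$$

### C. Paths that attain the cost

Let $Z$ be a set disjoint from $Y_r$, with $w(Z)\le\eta$. We show how to add it to $Y$. Put
$$q_+=e^{-\beta[\min\{f(v),f(1-v)\}-4\eta]},\qquad q_-=\tfrac12e^{-\beta[f(v)+4\eta]},\qquad L'=2\lceil1/q_+\rceil\le4e^\beta.$$
Consider the following event for the next $L'$ rounds. Each agent of $Z$ has $U_{\mu,s}\le q_-$ in exactly one round, which is favorable for entering $Y$. All other variables $U_{\mu,s}$, of all agents, exceed $q_+$.

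Since $(1-q_+)^{L'}\to e^{-2}>1/8$, this event has probability at least
$$8^{-N}(q_-/q_+)^{|Z|}\ge16^{-N}\exp\{-\beta|Z|([\Delta(v)]_++8\eta)\}.\tag{20}$$
On this event, (10) gives $F_{t+1}\subset Z\cup Q_t$. Induction with (9) shows that $w(F_t)\le2\eta$ throughout. Apart from atypical agents, the members of $Z$ slip exactly once and nobody else slips. Thus $Y_{r+L'}=Y_r\cup Z$ up to weight $o(1)$.

Passing to complements, we can likewise remove a set $Z\subset Y_r$, with $[-\Delta(v)]_+$ in place of $[\Delta(v)]_+$.

Now assume $\sigma\tau<1$ and $v_0<h\le1/2$. Order the agents by decreasing degree and split them into consecutive blocks of weight between $\eta/2$ and $\eta$, the last one possibly lighter. Let the first $j$ blocks contain $b_jN$ agents. As long as $v<h$, add to $Y$ the missing members of the next block.

Just before step $j$ we have $v\ge\Lambda(b_j)-\eta-o(1)$. This step is therefore needed only if $\Lambda(b_j)\le h+2\eta$. Its cost per agent in (20) is at most $[\Delta(\Lambda(z))]_++10\eta+o(1)$ for every $z\le b_j$. The number of steps is bounded, and their total cost divided by $N$ is at most
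$$\int_0^{\Lambda^{-1}(h+2\eta)}[\Delta(\Lambda(z))]_+\,dz+10\eta+o(1).$$
The procedure ends with $h\le v\le h+2\eta$. Since $\eta$ is arbitrarily small, for every fixed $\delta>0$ we obtain
$$\Pr\big(v_t\in[h,h+\delta]\text{ for some }t\le e^{2\beta}\big)\ge e^{-\beta N[I(h)+o(1)]}.\tag{21}$$
Comparison with (18) shows that recruiting the hubs first is a cheapest way to disrupt the oscillation.

### D. Steady state and lifetime

Assume that, for some $v^*\in[0,1/2]$,
$$\Delta(v)\text{ has the sign of }v-v^*\quad\text{for }0<v<\tfrac12.\tag{22}$$
For fixed $\delta>0$, let $\Omega_\delta$ be the set of microstates with $|\min(x,1-x)-v^*|<\delta$.

We first show that $\Omega_\delta$ is cheap to reach from any state. By symmetry we may suppose $v\le1/2$. Take $\eta<\delta/4$. While $|v-v^*|\ge\delta$, add or remove a set of weight between $\eta/2$ and $\eta$, so as to approach $v^*$.

At most $2/\eta$ steps are needed, all in the same direction, and they move at most $N+o(N)$ agents in total. By (22), each agent costs only $8\eta$ in (20). Since $\eta$ is arbitrary, $\Omega_\delta$ is reached within $e^{2\beta}$ rounds with probability at least $e^{-o(\beta N)}$.

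Fix $a>0$, start in the steady state, and repeat this attempt until time $\lceil e^{a\beta N}\rceil$. For every set $\Gamma$ of microstates, we get
$$\pi(\Gamma)\le\exp(-e^{a\beta N/2})+\max_{\text{starts in }\Omega_\delta}\Pr\big(\Gamma\text{ is visited within }\lceil e^{a\beta N}\rceil\text{ rounds}\big).\tag{23}$$

Let $\varepsilon$ be small and $|v_0-v^*|<\varepsilon/2$. To reach $v^*+\varepsilon$, the process must cross $[v^*+\varepsilon/2,\,v^*+\varepsilon]$. If $v^*>0$, then to reach $v^*-\varepsilon$ the complement must cross $[1-v^*+\varepsilon/2,\,1-v^*+\varepsilon]$. By (22) and antisymmetry, $\Delta>0$ on these intervals. We apply (19) with (16), and then (23) with $\delta=\varepsilon/2$ and $a$ small. In summary, we have proved the following.

**Theorem 1.** *Assume (22), and fix $\Lambda$ and a sufficiently small $\varepsilon>0$. There are $\lambda_0,\theta_0,c>0$ such that, on every $(\Lambda,\lambda_0)$-mixing network and for $0<\theta\le\theta_0$,*
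$$\pi\big(|\min(x,1-x)-v^*|\ge\varepsilon\big)\le e^{-cN/\theta}.$$
*If $|v_0-v^*|<\varepsilon/2$, then $|v_t-v^*|<\varepsilon$ for all $t\le e^{cN/\theta}$, with probability at least $1-e^{-cN/\theta}$. For the model (1) under full dissatisfaction, condition (22) holds with $v^*=0$ if $\sigma\tau<1$, and with $v^*=1/2$ if $\sigma\tau>1$.*

By (8), the steady-state bound also holds for $p$ in place of $x$ when $v^*=0$ or when $\Lambda(z)=z$.

For $\sigma\tau<1$, the sharp estimates give three further conclusions.

*Fluctuations.* Let $0<h<1/2$ and $\Gamma=\{h\le x\le1-h\}$. Insert (19) and (18), with $J=[\delta,h]$, into (23), and take $a$ and $\delta$ arbitrarily small. This gives $\pi(\Gamma)\le e^{-\beta N[I(h)-o(1)]}$. Conversely, (21) and symmetry bound from below the probability of visiting $\Gamma$ within $e^{2\beta}$ rounds from any state. By stationarity, $(e^{2\beta}+1)\,\pi(\Gamma)\ge e^{-\beta N[I(h)+o(1)]}$. The two exponents agree because $N\to\infty$.

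*Lifetime.* Start from $v_0=0$, and let $t_h$ be the first time with $v_t\ge h$, where $0<h\le1/2$. Equation (19), with $J=[\delta,h-\delta]$ and $\delta$ small, gives
$$\Pr\big(t_h<e^{\beta N[I(h)-\varepsilon]}\big)\le e^{-\varepsilon\beta N/2}.$$
Repeating the attempt (21) gives
$$\Pr\big(t_h>e^{\beta N[I(h)+\varepsilon]}\big)\le\exp(-e^{\varepsilon\beta N/2}).$$

*Onset.* Start with $v_0\in J=[\varepsilon,1/2-\varepsilon]$ and run long stages. By (11)–(13), each lasts at most $4e^{\beta(1+5\eta)}$ rounds and lowers $v$ by at least $\eta/2$, except with probability $e^{-\beta N}+6^Ne^{-c_1\beta N}$. After at most $\lceil1/\eta\rceil$ such stages, $v<\varepsilon$. The case $v_0>1/2$ follows by symmetry.

Together these prove the second main result.

**Theorem 2.** *Assume full dissatisfaction and $\sigma\tau<1$. Fix $\Lambda$, $0<h\le1/2$ and $0<\varepsilon<1/4$. There are $\lambda_0,\theta_0,c>0$ such that the following hold on every $(\Lambda,\lambda_0)$-mixing network, for $0<\theta\le\theta_0$.*

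*(a) If $h<1/2$, then*
$$\Big|\frac\theta N\ln\pi(h\le x\le1-h)+I(h)\Big|\le\varepsilon.$$

*(b) Starting from full cooperation, with probability at least $1-e^{-cN/\theta}$,*
$$\Big|\frac\theta N\ln t_h-I(h)\Big|\le\varepsilon.$$
*In particular, the first failure of the weighted majority to alternate has the exponent*
$$B=I(1/2)=\int_0^1[\Delta(\Lambda(z))]_+\,dz.\tag{24}$$

*(c) From any microstate with $|x-1/2|\ge\varepsilon$, the system reaches $\min(x,1-x)<\varepsilon$ within $e^{2/\theta}$ rounds, with probability at least $1-e^{-cN/\theta}$.*

A small initial imbalance is thus amplified in a time bounded independently of $N$. The resulting oscillation keeps its phase for a time exponential in $N$.

### E. Regular networks of given degree

The previous results require a large mean degree that we have not quantified. For the persistence of the oscillation, we can give an explicit condition.

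Consider a simple $k$-regular network such that
$$k\ge5,\qquad(k-2)\gamma>k\alpha,\tag{25}$$
and such that, for some $\delta>0$,
$$\text{every set }X\text{ with }|X|\le\delta N\text{ spans at most }5|X|/4\text{ links}.\tag{26}$$
For every sufficiently small $\delta$, a random $k$-regular network satisfies (26) with probability tending to one as $N\to\infty$ [17, Theorem 4.16].

By (25), we can choose $b>0$ with
$$2kb<\min\{f_0,\ \gamma(1-2/k)-\max(\alpha,\gamma/2)\}.$$
Let $H_t$ be the number of links between $Y_t$ and its complement. Let $j_\mu$ be the number of neighbors of $\mu$ with the opposite strategy. Put $G_\mu=0$ if $\mu$ does not slip. If she slips, let $G_\mu$ be $k-2j_\mu$ plus the number of her neighbors who also slip. Then $G_\mu\le2k$ and $H_{t+1}-H_t\le\sum_\mu G_\mu$.

Color the agents with $K=k^2+1$ colors so that agents of the same color have disjoint closed neighborhoods. Given the present state, the variables $G_\mu$ of one color are independent. Hölder's inequality then gives
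$$\mathbb E\big[e^{b\beta(H_{t+1}-H_t)/K}\,\big|\,Y_t\big]\le\prod_\mu\mathbb E\big[e^{b\beta G_\mu}\,\big|\,Y_t\big]^{1/K}.\tag{27}$$
If $j_\mu>k/2$ and $\beta$ is large, the expectation belonging to $\mu$ is at most
$$1-q_\mu+q_\mu\big(e^{-b\beta}+ke^{-\beta(f_0-2kb)}\big)\le1-q_\mu/2.$$
If $j_\mu\le k/2$, Eq. (4) bounds it by $1+\omega$, where $\omega=e^{-\beta[1-\max(\alpha,\gamma/2)-2kb]}\le1$. Hence (27) never exceeds $e^{N\omega/K}$.

Now suppose that $|Y_t|$ lies in the band $[\delta N/16,\delta N]$. By (26), at least $|Y_t|/6$ members of $Y_t$ have at most two neighbors in $Y_t$. They have $j_\mu>k/2$. In every second round they also have $q_\mu\ge\frac12e^{-\beta[1-\gamma(1-2/k)]}$, which exceeds $\omega$ by a factor exponential in $\beta$. In those rounds, (27) is at most $e^{-N\omega/K}$ for large $\beta$.

Multiply $e^{b\beta H_t/K}$ by 1 at the start of those rounds, and by $e^{N\omega/K}$ at the start of the others. The result is a supermartingale until $|Y_t|$ leaves the band.

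A round with at least $\delta N/16$ slips has probability at most $2^Ne^{-\beta f_0\delta N/16}$. Without such rounds, a passage from $Y=\emptyset$ to $|Y|\ge\delta N/2$ contains a stretch inside the band that starts with $|Y|<\delta N/8$ and ends with $|Y|\ge\delta N/2$. Along this stretch, $H$ rises from at most $k\delta N/8$ to at least $(k-5/2)\delta N/2\ge k\delta N/4$.

For each starting time, the maximal inequality bounds the probability of such a stretch by $e^{N/K}e^{-b\beta k\delta N/(8K)}$. Summing over the starting times proves the last result.

**Theorem 3.** *Assume full dissatisfaction, (25) and (26). There are $c,\theta_0>0$, independent of $N$, such that for $0<\theta\le\theta_0$ and an initial state of full cooperation,*
$$\Pr\Big(\max_{s\le t}|Y_s|\ge\delta N/2\Big)\le t\,e^{-cN/\theta}\qquad\text{for all }t.$$

## V. The prisoner's dilemma

### A. The role of the network

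Reference [1] uses $S=-1/2$, $P=0$, $R=1$ and $T=3/2$, so full dissatisfaction means $m>3/2$. In that range,
$$\sigma\tau=1-\frac{3}{4m(m-1)}<1,\qquad\gamma=\frac3{2m},\qquad\alpha=\frac3{2m+1}.$$
The entire range therefore lies on the oscillating side of Theorem 1. Condition (25) becomes $k>4m+2$. For example, degree 9 suffices for Theorem 3 when $3/2<m<7/4$.

For any game with $\sigma\tau<1$, Eq. (24) can be integrated explicitly. Homogeneous networks, with $\Lambda(z)=z$, and scale-free networks of exponent 3, with $\Lambda(z)=\sqrt z$, give
$$B_{\rm hom}=\frac{(\gamma-\alpha)(\gamma+2\alpha)}{4(\gamma+\alpha)},\qquad B_{\rm SF}=\frac\gamma{12}-\frac{\alpha^3}{3(\gamma+\alpha)^2}.$$
For the dilemma above with $m=2$, these are $B_{\rm hom}\simeq0.054$ and $B_{\rm SF}\simeq0.023$.

More generally, since $\Delta$ is decreasing, raising $\Lambda$ pointwise can only lower $B$. Among the networks covered by Theorem 2, homogeneous ones thus have the largest lifetime exponent. For scale-free networks, $B\to0$ as $\xi\downarrow2$.

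### B. Unnormalized satisfaction

The oscillation does not depend on the denominators in Eq. (1). Consider the usual rule $s=g-m$ [3,5], still with synchronous updates and $m$ above all payoffs. Dividing $s$ and $\theta$ by $m-\min(R,S,T,P)$ makes $f_C$ and $f_D$ satisfy the assumptions of Sec. IV.

Suppose that $R>S$ and $T>P$, so that both payoffs increase with $\rho$. Up to a positive factor,
$$\Delta(v)=\max\{g_C(v),g_D(1-v)\}-\max\{g_C(1-v),g_D(v)\}.$$
For $v<1/2$, this has the sign of $g_D(1-v)-g_C(1-v)$. The peak level of cooperation, $1-v$, is therefore pushed up exactly when defection pays better at that level.

Under this rule, Theorem 1 applies with $v^*=0$ to every prisoner's dilemma. It also covers a stag hunt, $R>T>P>S$, whose mixed equilibrium $\rho^*$ exceeds $1/2$. There $v^*=1-\rho^*$, and the weighted cooperation fraction alternates between values close to $\rho^*$ and $1-\rho^*$.

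## VI. Conclusions

Fully dissatisfied rational players do not influence each other. Slightly irrational ones do, because the probability of a mistake depends on the neighborhood. Under synchronous updating, on networks that mix well, this interaction decides the steady state at arbitrarily low noise. It produces degree-weighted coexistence for $\sigma\tau>1$ and an almost complete oscillation for $\sigma\tau<1$. In the second case, the lifetime exponent depends on the degree distribution, although the time-averaged cooperation remains near $1/2$. Simulations can separate the two behaviors by recording $|2x-1|$ before averaging over time.

Several cases remain open. Theorem 1 does not cover the curve $\sigma\tau=1$, where $\Delta$ vanishes identically. We have not estimated $\lambda_0$ or $\theta_0$, and condition (25) is only shown to be sufficient. In particular, our low-temperature results do not reach the square lattice, or the mean degrees 3 to 6 at which Ref. [1] simulates the prisoner's dilemma.

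## References

[1] M. Aguilar-Janita, N. Khalil, I. Leyva and I. Sendiña-Nadal, *Cooperation, satisfaction, and rationality in social games on complex networks with aspiration-driven players*, arXiv:2502.03109.

[2] M. Aguilar-Janita, N. Khalil, I. Leyva and I. Sendiña-Nadal, *Cooperation transitions in social games induced by aspiration-driven players*, arXiv:2308.00860.

[3] J. Du, B. Wu and L. Wang, Sci. Rep. **5**, 8014 (2015).

[4] L. Zhou, B. Wu, J. Du and L. Wang, Nat. Commun. **12**, 3250 (2021).

[5] L. Zhou, B. Wu, V. V. Vasconcelos and L. Wang, *Simple property of heterogeneous aspiration dynamics: Beyond weak selection*, arXiv:1809.01967.

[6] A. J. Bladon, T. Galla and A. J. McKane, *Evolutionary dynamics, intrinsic noise and cycles of co-operation*, arXiv:1006.0825.

[7] M. Scheutzow, Stochastic Process. Appl. **20**, 323 (1985).

[8] C. H. Bennett, G. Grinstein, Y. He, C. Jayaprakash and D. Mukamel, Phys. Rev. A **41**, 1932 (1990).

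[9] N. Y. Yao, C. Nayak, L. Balents and M. P. Zaletel, Nat. Phys. **16**, 438 (2020).

[10] P. Dai Pra, P.-Y. Louis and S. Roelly, ESAIM Probab. Stat. **6**, 89 (2002), arXiv:1604.07970.

[11] E. N. M. Cirillo, F. R. Nardi and C. Spitoni, *Metastability for reversible probabilistic cellular automata with self-interaction*, arXiv:0907.0633.

[12] S. Dommers, F. den Hollander, O. Jovanovski and F. R. Nardi, Ann. Appl. Probab. **27**, 2130 (2017).

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).

[14] E. Mossel, J. Neeman and O. Tamuz, Auton. Agents Multi-Agent Syst. **28**, 408 (2014).

[15] N. C. Wormald, *Models of random regular graphs*, in *Surveys in Combinatorics, 1999* (Cambridge University Press, 1999).

[16] S. Janson, Combin. Probab. Comput. **18**, 205 (2009).

[17] S. Hoory, N. Linial and A. Wigderson, Bull. Amer. Math. Soc. **43**, 439 (2006).
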